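# When two-temperature logistic regression never memorizes label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded losses are widely used against label noise. Yet if the model can interpolate, their empirical risk is minimized by fitting every wrong label. We show that gradient flow on the two-temperature loss can avoid these minimizers forever, with no regularization and no early stopping.

Suppose that the classes are separated, the data have dimension $k$, and the true label is the most likely one by a fixed gap. Take $t_1=0$ and $1<t_2<1+1/k$. For homogeneous Lipschitz models, including ReLU networks of any width and depth, we prove that a flow which once reaches the Bayes classifier with a large margin keeps it at all later times. This holds with high probability for a sample size that depends on the normalized margin reached, but not on the size of the model.

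In two binary settings we need no assumption on the trajectory: two-layer ReLU networks with small random initialization on tight orthogonal or antipodal clusters, and Laplace kernel machines of small fixed bandwidth started at zero. For the latter on the real line, with noise everywhere, we classify all $t_1\ge0$ and $t_2\ge1$. Unlimited training is consistent exactly when $t_1=0$ and $t_2>1$. Every other choice memorizes the whole sample.

## 1 Introduction

Let a model $f_\theta$ map an input to $C$ activations. Given examples $(x_i,y_i)$, some with wrong labels, we run gradient flow on
$$L(\theta)=\frac1n\sum_{i=1}^n \xi(f_\theta(x_i),y_i),\qquad \xi(a,y)=-\log_{t_1}\exp_{t_2}\big(a_y-G_{t_2}(a)\big).$$
This is the two-temperature loss of Amid, Warmuth and Srinivasan [1]. It is bounded when $t_1<1$, and its probabilities have polynomial tails when $t_2>1$. It includes cross entropy, $t$-logistic regression [2], generalized cross entropy [3] and the mean absolute error [4]. A proper variant was later applied to deep networks [5].

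The usual guarantees for such losses, Bayes-consistency [1] and invariance to label noise [4], concern the minimizer of the population risk. They do not explain what happens when a large model is trained on a finite sample. If the model can interpolate, the infimum of $L$ is zero at all temperatures, and approaching it means memorizing the noise. Robust losses can indeed overfit [6]. Any protection that they give must therefore come from the dynamics.

Most existing guarantees for large models under label noise use early stopping [7, 8] or regularization [9]. Memorization can be harmless in high dimension [10], but it can cause inconsistency in low dimension [11, 12]. Training is also known to stop short of interpolation for particular shallow ReLU networks, because of their activation patterns [13, 14] or a large step size [15]. The linear loss of [16] never changes the direction of a linear model, but that direction can classify poorly [17]. We know of no earlier result in which the shape of the loss protects the Bayes classifier for unlimited time across architectures.

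The mechanism here uses both temperatures. With $t_1=0$, a wrong label pulls exactly as hard as a correct label at the same input. With $t_2>1$, the pulls of nearby inputs stay comparable as the weights diverge. The local majority then keeps winning. The difficulty is to show that the network cannot become steep enough to tell nearby inputs apart.

Our contributions are the following.

- For $t_1=0$ and $t_2>1$, on a sample made of small cells with correct pluralities, the weights that classify correctly with a large margin form a trap for gradient flow (Theorem 4). This holds for any number of classes and any homogeneous Lipschitz model. For separated distributions of dimension $k<1/(t_2-1)$, it gives exact Bayes-optimality at all later times (Corollary 6).
- For two classes, we prove complete guarantees from initialization: for two-layer ReLU networks on tight orthogonal or antipodal clusters (Theorem 8), and for Laplace kernel machines of small bandwidth (Theorem 9).
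- Both features of the loss are needed. For two classes, the range $0<t_1<1<t_2$ favored in [1] memorizes in every linear model that can interpolate. With exponential tails, the Laplace kernel on the line memorizes even when $t_1=0$ (Theorem 11 and Corollary 12).

Our potential function adapts the normalized margin of Lyu and Li [18]. Their analysis starts once all training labels are fitted, whereas ours has terms of both signs and shows that this never happens. Polynomial tails are known to change the implicit bias of linear models [19] and to preserve the effect of example weights [20]. The converse uses the perceptron argument and the residual method of Soudry et al. [21].

## 2 Tempered Probabilities and Their Escorts

The tempered logarithm is $\log_t x=(x^{1-t}-1)/(1-t)$, and $\exp_t$ is its inverse. For $t=t_2>1$ put
$$b=\frac1{t-1},\qquad B=bC^{1/b}.$$
The predicted probabilities and their escorts are
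$$p_j(a)=\Big(\frac{b}{b+G(a)-a_j}\Big)^b,\qquad q_j(a)=\frac{p_j^t}{Z},\qquad Z=\sum_l p_l^t ,\tag{1}$$
where $G(a)\ge\max_l a_l$ makes the $p_j$ sum to one. Implicit differentiation gives $\nabla G=q$ and $\partial p_j/\partial a_l=p_j^t(\delta_{jl}-q_l)$.

The value $t_1=0$ is the endpoint of the range considered in [1]. There the loss is simply $\xi(a,y)=1-p_y(a)$.

**Lemma 1.**

1. For every $a$ and $j$, $\ \langle a,\nabla p_j(a)\rangle=b\,(q_j-p_j)$.
2. If $g=\max_l a_l-a_j>0$, then
$$\Big(\frac b{B+g}\Big)^b\le p_j\le\Big(\frac b{b+g}\Big)^b,\qquad q_j\le \frac Bg\,p_j .$$
3. If also $|(a'_l-a'_j)-(a_l-a_j)|\le\delta$ for all $l$, then $p_j(a)\le e^{b\delta/g}p_j(a')$.

*Proof.* By (1), $a_l=G+b-b\,p_l^{-1/b}$. Since $t-1/b=1$,
$$\langle a,\nabla p_j\rangle=p_j^t\Big(a_j-\sum_lq_la_l\Big)=b\,p_j^t\big(Z^{-1}-p_j^{-1/b}\big)=b(q_j-p_j).$$

The largest probability lies in $[1/C,1]$, so $b\le b+G-\max_l a_l\le B$. This gives the bounds on $p_j$. Jensen's inequality gives $Z\ge C^{-1/b}$, so $q_j=p_j\,p_j^{1/b}/Z\le p_jB/g$.

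Finally, $G$ is monotone and commutes with adding a constant to all coordinates. Hence $G(a')-a'_j\le G(a)-a_j+\delta$, and the ratio $p_j(a)/p_j(a')$ is at most $(1+\delta/g)^b$. ∎

For large gaps the escort is negligible. Part 1 then says that $p_j$ is almost homogeneous of degree $-b$.

## 3 The Flow Keeps the Bayes Classifier

Let $X$ be a compact metric space and $c^*:X\to\{1,\dots,C\}$ the target classifier. A model with finitely many parameters is *admissible of degree $D>0$* if:

- $f_\theta(x)$ is jointly continuous;
- $f_{\zeta\theta}=\zeta^Df_\theta$ for all $\zeta>0$;
- each difference of two outputs is $\|\theta\|^D$-Lipschitz in $x$.

A ReLU network with $D\ge2$ layers, of any widths, is admissible for the Euclidean metric, because $\sqrt2\prod_l\|W_l\|_F\le\|\theta\|^D$. Biases are allowed in the first layer through a constant input coordinate. A kernel machine is admissible with $D=1$, for a multiple of the metric induced by its kernel.

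A *gradient flow* is a locally absolutely continuous curve $\theta(\tau)$, $\tau\ge0$, such that for almost every $\tau$
$$\frac{d}{d\tau}L(\theta)=-\|\dot\theta\|^2,\qquad \langle\theta,\dot\theta\rangle=-\frac{d}{d\zeta}L(\zeta\theta)\Big|_{\zeta=1}.\tag{2}$$
Both identities are immediate for smooth models. For ReLU networks we mean a solution of $\dot\theta\in-\partial L(\theta)$, with the Clarke subdifferential. The first identity then holds because $L$ is locally Lipschitz and definable in an o-minimal structure [22]. The second holds because every gradient satisfies it and its right side is continuous in $\theta$.

The margin with respect to the *true* labels, over all of $X$, is
$$u(\theta)=\inf_{x\in X}\ \min_{j\ne c^*(x)}\big(f_{\theta,c^*(x)}(x)-f_{\theta,j}(x)\big).$$
It is continuous in $\theta$. If $u(\theta)>0$, the model equals $c^*$ everywhere and fits none of the wrong labels.

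**Definition 2.** A sample is *$(r,\kappa,\sigma)$-clustered* if $X$ can be partitioned into cells of diameter at most $r$ with the following properties. On each cell $c^*$ is constant. Each cell contains $n_Q\ge\kappa n$ examples. Among these, the true label occurs at least $\sigma n_Q$ more times than any other single label.

Here $0<\sigma\le1$. The wrong labels may be placed adversarially, subject to this condition.

**Lemma 3.** Let $s_i\in[-1,1]$ have average at least $\sigma$. If positive weights $\omega_i$ are within a factor $e^{\sigma/4}$ of each other, then $\sum s_i\omega_i\ge\frac\sigma2\sum\omega_i$.

*Proof.* Rescale the weights to lie in $[1,1+0.3\sigma]$. The average of $s_i\omega_i$ is then at least $0.7\sigma$, and that of $\omega_i$ is at most $1.3$. ∎

**Theorem 4.** Let $t_1=0$ and $t_2>1$. Let the model be admissible and the sample $(r,\kappa,\sigma)$-clustered. Put
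$$\lambda=\frac14\Big(\frac{\sigma\kappa}{3C}\Big)^{1/b},\qquad M=\frac{4B}{\sigma\lambda},$$
and let $\gamma\ge 4br/(\sigma\lambda)$ be positive. Suppose that a gradient flow satisfies $u(\theta)\ge\max\{M,\gamma\|\theta\|^D\}$ at some time $\tau_0$. Then
$$u(\theta(\tau))\ge\lambda\gamma\,\|\theta(\tau)\|^D\qquad\text{for all }\tau\ge\tau_0 .$$
Moreover, $\|\theta(\tau)\|\to\infty$, and $L$ converges to the fraction $\hat\eta$ of wrong labels.

*Proof.* Write $R=\|\theta\|^D$, and let $u_0,R_0$ be the values at time $\tau_0$. Increasing $\gamma$, we may assume that $u_0=\gamma R_0$.

Let $p_{ij}$ and $q_{ij}$ be the probabilities and escorts at $x_i$. For $j\ne c^*(x_i)$ put
$$s_{ij}=\mathbf 1[y_i=c^*(x_i)]-\mathbf 1[y_i=j].$$
With sums over all such pairs $(i,j)$, define
$$E=\frac1n\sum s_{ij}p_{ij},\qquad S=\frac1n\sum p_{ij}.$$
Since the loss is $1-p_y$, we have $L=\hat\eta+E$ identically.

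Call $\theta$ *good* if $u\ge\lambda\gamma R$ and $u\ge\lambda u_0$. Note that $\lambda u_0\ge4B/\sigma$.

*Step 1: at a good point, $E$ controls the margin.* Fix a cell and a class $j$ other than its true label. By Lemma 1(3), the values of $p_j$ over the whole cell are within a factor
$$e^{brR/u}\le e^{br/(\lambda\gamma)}\le e^{\sigma/4}$$
of each other. Applying Lemma 3 to each cell and class gives
$$\tfrac\sigma2S\le E\le S.\tag{3}$$
The same comparison shows that $S\ge\kappa e^{-1/4}p_j(f_\theta(x))$ for every $x\in X$ and $j\ne c^*(x)$. Now use Lemma 1(2) and $u\ge B$ to obtain
$$\frac{\sigma\kappa}3\Big(\frac b{2u}\Big)^b\le E\le C\Big(\frac bu\Big)^b.\tag{4}$$

*Step 2: at a good point, the norm grows.* By (2) and Lemma 1(1), $\langle\theta,\dot\theta\rangle=DN$, where
$$N=\frac bn\sum s_{ij}(p_{ij}-q_{ij}).$$
Lemma 1(2) and (3) give
$$N\ge b\Big(E-\frac BuS\Big)\ge bE\Big(1-\frac{2B}{\sigma u}\Big)\ge\frac{bE}2>0.\tag{5}$$

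*Step 3: $ER^b$ almost decreases.* Suppose that the flow is good throughout $[\tau_0,\tau]$. By Cauchy–Schwarz,
$$\dot E=-\|\dot\theta\|^2\le-\frac{\langle\theta,\dot\theta\rangle^2}{\|\theta\|^2}=-N\frac{\dot R}R .$$
Since $\dot R>0$, (5) and $u\ge\lambda\gamma R$ imply
$$\frac d{d\tau}\log(ER^b)\le\frac{2bB}{\sigma u}\frac{\dot R}R\le\frac{2bB}{\sigma\lambda\gamma}\frac{\dot R}{R^2}.$$
The integral of the right side is at most $2bB/(\sigma\lambda u_0)\le b/2$. Using the upper bound in (4) at time $\tau_0$, we get
$$ER^b\le e^{b/2}\,C\,(b/\gamma)^b .$$

*Step 4: the flow stays good.* Combining the last bound with the lower bound in (4) at time $\tau$ gives
$$\frac uR\ge\frac{\gamma}{2\sqrt e}\Big(\frac{\sigma\kappa}{3C}\Big)^{1/b}>\lambda\gamma .$$
Since $R\ge R_0$, we also have $u>\lambda u_0$. So both defining inequalities are strict at the end of every interval on which the flow is good. They are strict at $\tau_0$ too. By continuity, the flow is good forever.

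If $\|\theta\|$ stayed bounded, so would $u$. Then (4) and (5) would bound $\langle\theta,\dot\theta\rangle$ below by a positive constant, a contradiction. Hence $R\to\infty$, $u\to\infty$ and $E\to0$. ∎

The constants involve neither the width nor the ambient dimension. If $b\ge\log(3C/(\sigma\kappa))$, then $\lambda\ge1/(4e)$, and $r\le\sigma\gamma/(16eb)$ suffices. For a ReLU network, the conclusion also certifies that perturbations of norm below $\lambda\gamma$ never change the prediction at any point of $X$.

We now pass to random samples. Call a distribution, with input marginal $\mu$ and compact support $X$, *separated of dimension $k$* if there are $c_0,\sigma,\Delta>0$ such that:

- every closed ball of radius $r\le1$ centered in $X$ has mass at least $c_0r^k$;
- $P(c^*(x)\mid x)-P(j\mid x)\ge2\sigma$ for all $x\in X$ and $j\ne c^*(x)$;
- points with different values of $c^*$ are at distance at least $\Delta$.

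Thus $c^*$ is the Bayes classifier, and the noise may depend arbitrarily on $x$.

**Lemma 5.** For such a distribution, let $r<\min\{1,\Delta\}$ and $\kappa=\frac12c_0(r/4)^k$. An i.i.d. sample is $(r,\kappa,\sigma)$-clustered with probability at least $1-(C/\kappa)e^{-\sigma^2\kappa n/4}$.

*Proof.* Take a maximal set of points with pairwise distances above $r/2$. Its Voronoi cells have diameter at most $r$ and contain balls of radius $r/4$. So each has mass at least $2\kappa$, and there are at most $1/(2\kappa)$ of them.

By Chernoff's bound, a cell receives fewer than $\kappa n$ examples with probability at most $e^{-\kappa n/4}$. Given that it receives at least that many, Hoeffding's inequality bounds the probability that the gap fails for a given class by $e^{-\sigma^2\kappa n/2}$. A union bound completes the proof. ∎

**Corollary 6.** Let the distribution be separated of dimension $k$. Let $t_1=0$, $1<t_2<1+1/k$ and $\gamma>0$. There are $M,c_1,c_2>0$, depending only on $c_0,\sigma,\Delta,k,C,t_2,\gamma$, such that the following holds with probability at least $1-c_1e^{-c_2n}$. For every admissible model, every gradient flow that once satisfies $u\ge\max\{M,\gamma\|\theta\|^D\}$ predicts the Bayes label on all of $X$ at all later times.

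*Proof.* With $\kappa$ as in Lemma 5, $\lambda$ is a constant multiple of $r^{k/b}$. Since $b>k$, the condition $\gamma\ge4br/(\sigma\lambda)$ holds for a small enough $r$. Apply Lemma 5 and Theorem 4. ∎

The starting condition can be met with a $\gamma$ that does not depend on $n$ or on the width. By universal approximation, some fixed ReLU network separates the classes. Rescale it, and add any number of units with small total norm. The enlarged network can have enough capacity to fit every wrong label, but the flow does not use it.

## 4 Binary Classification

### 4.1 Properties

For labels $\pm1$ we use the activations $(f/2,-f/2)$ with a scalar $f$. The loss is a decreasing function $\xi(m)$ of $m=yf(x)$. Write $\phi=-\xi'$, and let $p=p(m)$ be the predicted probability of the observed label.

For $t=t_2>1$, (1) gives $m=b\big((1-p)^{-1/b}-p^{-1/b}\big)$. Differentiating yields
$$\phi(m)=\frac{p^{-t_1}}{p^{-t}+(1-p)^{-t}} .\tag{6}$$
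This formula also holds at $t=1$.

**Lemma 7.** Let $t_2>1$.

1. As $m\to+\infty$, $\phi(m)\asymp m^{-b-1}$ and $\phi(-m)\asymp m^{-b-1+bt_1}$.
2. If $t_1=0$, then $\phi$ is even and decreasing in $|m|$, and $\phi,|\phi'|\le1$. If moreover $0\le m\le m'\le\Lambda m$ with $\Lambda\ge1$, then $\phi(m)\le\Lambda^{b+1}\phi(m')$.

*Proof.* Part 1 follows from (6) and Lemma 1(2). For part 2, evenness is clear from (6), and for $m\ge0$
$$0\le-(\log\phi)'(m)=\frac{t\big((1-p)^{-t-1}-p^{-t-1}\big)}{\big(p^{-t}+(1-p)^{-t}\big)^2}\le t(1-p)^{1/b}\le\frac{b+1}{b+m}.$$
Integrating gives the ratio bound. Finally, $\phi\le2^{-t-1}$ and $|\phi'|\le t\phi$. ∎

### 4.2 Learning from scratch

Theorem 4 does not say that the flow enters the trap. We now give two guarantees that start at initialization.

The first concerns the network $f_\theta(x)=\sum_{j=1}^Hv_j[w_j\cdot x]_+$ on $\mathbb R^d$, with both layers trained. Initially the $w_j$ are uniform on the sphere of radius $\epsilon/\sqrt{2H}$, and the $v_j=\pm\epsilon/\sqrt{2H}$ have uniform signs, all independently.

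**Theorem 8.** Fix $d,\kappa,\sigma$, and let $t_1=0$ and $t_2>1$. For every sufficiently small $\epsilon>0$ there are $r>0$ and $T<\infty$, independent of $n$ and $H$, with the following property.

Let $X$ lie on the unit sphere and let the sample be $(r,\kappa,\sigma)$-clustered. Suppose that each cell contains a point $e_l$, and that any two of these points are orthogonal or antipodal. Then, with probability at least $1-2de^{-H/384}$, every gradient flow predicts $c^*$ on all of $X$ at all times $\tau\ge T$.

The true labels of the clusters are arbitrary, so XOR is included. The proof is in Appendix A.

The second guarantee allows any separated distribution on $\mathbb R^d$ and any $t_2>1$. Let $K(x,x')=e^{-\|x-x'\|/h}$ be the Laplace kernel. It can interpolate any labels on distinct inputs. Gradient flow from zero in its Hilbert space is
$$f_\tau=\frac1n\sum_i\alpha_i(\tau)\,y_iK(\cdot,x_i),\qquad \dot\alpha_i=\phi(y_if_\tau(x_i)),\qquad\alpha_i(0)=0.\tag{7}$$

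**Theorem 9.** Let a binary distribution on $\mathbb R^d$ be separated of some dimension $k$, and let $t_1=0$ and $t_2>1$. For every sufficiently small bandwidth $h$ there are $c_1,c_2>0$, independent of $n$, such that with probability at least $1-c_1e^{-c_2n}$,
$$c^*(x)f_\tau(x)>0\qquad\text{for all }x\in X\text{ and all }\tau>0 .$$

The proof is in Appendix B.

## 5 Implications of Using Other Temperatures

We continue with two classes. Any positive $t_1$, however small, rules out the behavior in Theorem 4.

**Proposition 10.** Let $t_1>0$ and $t_2>1$, and suppose that some label is wrong. For no admissible model and no $\gamma>0$ is there a gradient flow with $\|\theta\|\to\infty$ and $u\ge\gamma\|\theta\|^D$ at all large times.

*Proof.* Along such a flow, every margin $m_i=y_if_\theta(x_i)$ has absolute value of order $R=\|\theta\|^D$. By (2),
$$\langle\theta,\dot\theta\rangle=\frac Dn\sum_i\phi(m_i)m_i .$$
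By Lemma 7(1), the correct labels contribute $O(R^{-b})$. A wrong label contributes a negative term of order $R^{-b+bt_1}$. So the norm decreases whenever it is large, a contradiction. ∎

For linear models we can say what happens instead. A flow *memorizes* if it classifies every training example according to its observed label at all large times.

**Theorem 11.** From any initial point, gradient flow memorizes in each of the following cases.

1. The model is linear or a kernel machine, and it can separate the observed labels. Either $t_1>0$ and $t_2>1$, or $t_1\ge1$ and $t_2=1$.
2. The model is the Laplace kernel machine, with any bandwidth, on distinct points of $\mathbb R$. Here $0\le t_1<1$ and $t_2=1$.

The proof is in Appendix C. Part 2 covers generalized cross entropy and the mean absolute error. Boundedness and symmetry together therefore do not prevent memorization.

**Corollary 12.** Let a binary distribution on $\mathbb R$ be separated and have an atomless marginal. Suppose that labels are flipped with probability at least $\eta>0$ everywhere. Fix $t_1\ge0$, $t_2\ge1$ and a sufficiently small bandwidth. For the flow (7), put $\mathrm{err}(\tau)=\mu\{x:c^*(x)f_\tau(x)\le0\}$.

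- If $t_1=0$ and $t_2>1$, then $\mathbb E\sup_{\tau>0}\mathrm{err}(\tau)\le c_1e^{-c_2n}$.
- Otherwise, $\liminf_{n\to\infty}\mathbb E\liminf_{\tau\to\infty}\mathrm{err}(\tau)\ge\eta^2$.

*Proof.* The first case is Theorem 9. In all other cases the flow memorizes almost surely, by Theorem 11.

Between consecutive inputs, $f_\tau$ is a combination of $e^{x/h}$ and $e^{-x/h}$, so it keeps its sign if it has the same sign at both ends. Consider two consecutive inputs at distance less than $\Delta$. Given the inputs, both labels are flipped with probability at least $\eta^2$. In that event the whole support between them is eventually misclassified.

The gaps between consecutive inputs have expected total mass $(n-1)/(n+1)$. At most $\operatorname{diam}(X)/\Delta$ of them have length $\Delta$ or more, and the largest mass of a gap has expectation $O(\log n/n)$. The bound follows. ∎

## 6 Conclusions

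On separated classes, the choice of loss alone can keep an arbitrarily large model from memorizing label noise. The first temperature must balance wrong labels against correct ones. The second must keep nearby examples comparable as the weights diverge. For the Laplace kernel on the line, these two requirements characterize consistency among all $t_1\ge0$ and $t_2\ge1$.

The results have limits. They concern gradient flow rather than discrete or stochastic updates, and the sample size in Corollary 6 is exponential in $k$. For general deep networks we prove that the Bayes classifier is kept, not that it is found. We do not know whether general models need $t_2<1+1/k$, or what happens when the classes touch.

## References

1. E. Amid, M. K. Warmuth, S. Srinivasan. Two-temperature logistic regression based on the Tsallis divergence. AISTATS, 2019.
2. N. Ding, S. V. N. Vishwanathan. $t$-Logistic regression. NIPS, 2010.
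3. Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.
4. A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.
5. E. Amid, M. K. Warmuth, R. Anil, T. Koren. Robust bi-tempered logistic loss based on Bregman divergences. NeurIPS, 2019.
6. A. Olmin, F. Lindsten. Robustness and reliability when training with noisy labels. AISTATS, 2022.
7. M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.
8. Z. Ji, J. D. Li, M. Telgarsky. Early-stopped neural networks are consistent. NeurIPS, 2021.
9. W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.
10. S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. COLT, 2022.
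11. A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
12. G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. NeurIPS, 2023.
13. E. George, M. Murray, W. Swartworth, D. Needell. Training shallow ReLU networks on noisy data using hinge loss: when do we overfit and is it benign? NeurIPS, 2023.
14. E. Boursier, N. Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. ICML, 2025.
15. D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks. NeurIPS, 2024.
16. B. van Rooyen, A. K. Menon, R. C. Williamson. Learning with symmetric label noise: the importance of being unhinged. NIPS, 2015.
17. P. M. Long, R. A. Servedio. The perils of being unhinged. arXiv:2112.04590.
18. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
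19. M. S. Nacson, J. D. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry. Convergence of gradient descent on separable data. AISTATS, 2019.
20. K. A. Wang, N. Chatterji, S. Haque, T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? ICLR, 2022.
21. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
22. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics, 2020.

## A Proof of Theorem 8

*Constants.* Take $\lambda$ and $M$ from Theorem 4 with $C=2$, and note that $M\ge1$. Put $M'=M+1$ and
$$T=1+\frac1{\sigma\kappa^2\phi(M')}\log\frac{256d(M'+1)}{\epsilon^2}.$$
Let $\epsilon$ be small enough that $\epsilon\le1$ and $\epsilon^2T\le1$. Choose $r>0$ such that
$$r(1+2T)\le\tfrac12\sigma\kappa\phi(2T),\qquad re^T<\frac1{2\sqrt d},\qquad r\le\frac{\sigma\lambda}{16bT}.\tag{8}$$

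*Initialization.* Write $c^*_l=c^*(e_l)$ and $z_{jl}=w_j\cdot e_l$. Let $J_l$ be the set of units that initially satisfy $c^*_lv_j>0$ and $z_{jl}\ge|v_j|/(2\sqrt d)$.

A coordinate of a uniform unit vector has second moment $1/d$ and fourth moment at most $3/d^2$. By Paley–Zygmund and symmetry, each unit belongs to $J_l$ with probability at least $3/64$. There are at most $2d$ cells. By Chernoff's bound, with probability at least $1-2de^{-H/384}$, every $J_l$ has at least $H/32$ units. On this event,
$$V_l:=\sum_{j\in J_l}z_{jl}^2\ge\frac{\epsilon^2}{256d}\qquad\text{at time }0 .$$

*Bounds on $[0,T]$.* Put $\phi_i=\phi(f(x_i))$. The flow satisfies
$$\dot w_j=\frac{v_j}n\sum_iy_i\phi_i\chi_{ij}x_i,\qquad\dot v_j=\frac1n\sum_iy_i\phi_i[w_j\cdot x_i]_+ ,$$
where $\chi_{ij}\in[0,1]$ equals $\mathbf 1[w_j\cdot x_i>0]$ whenever $w_j\cdot x_i\ne0$.

It follows that $|v_j|=\|w_j\|$ is preserved and that $|\dot v_j|\le|v_j|$. So $v_j$ keeps its sign, and $|v_j|\le e^T|v_j(0)|$. By (2), $\int\|\dot\theta\|^2\le1$, whence $\|\theta\|\le\epsilon+\sqrt T\le2\sqrt T$. Both $|f|$ on $X$ and the Lipschitz constant of $f$ are therefore at most $2T$.

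Suppose that $z_{jl}>r|v_j|$. Then unit $j$ is active on the whole cell of $e_l$, and inactive on the antipodal cell if there is one. Inputs in the cell of $e_l$ have $|x_i\cdot e_l-1|\le r$ and $|\phi_i-\phi(f(e_l))|\le2Tr$. Inputs in the orthogonal cells have $|x_i\cdot e_l|\le r$. By Definition 2 and (8),
$$\frac{c^*_l\dot z_{jl}}{v_j}\ge\sigma\kappa\,\phi(f(e_l))-r(1+2T)\ge\tfrac12\sigma\kappa\,\phi(f(e_l)).\tag{9}$$

*Units of the wrong sign.* If $c^*_lv_j<0$, then (9) shows that $z_{jl}$ decreases whenever it exceeds $r|v_j|$. Since $r|v_j|\le|v_j(0)|$, we have $z_{jl}\le|v_j(0)|$ throughout. These units lower $c^*_lf(e_l)$ by at most
$$\sum_j|v_j|\,|v_j(0)|\le\epsilon\sqrt T\le1 .$$

*Units in $J_l$.* By (8), $z_{jl}(0)>re^T|v_j(0)|\ge r|v_j|$. So (9) keeps applying, and $z_{jl}$ increases. Using $|v_j|\ge z_{jl}$, we obtain
$$\dot V_l\ge\sigma\kappa\,\phi(f(e_l))\,V_l,\qquad c^*_lf(e_l)\ge V_l-1 .$$

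*Entering the trap.* The quantity $V_l$ never decreases. Whenever $c^*_lf(e_l)\le M'$, it is at most $M'+1$ and grows at relative rate at least $\sigma\kappa\phi(M')$. The set of such times therefore has measure at most $\kappa(T-1)$.

There are at most $1/\kappa$ cells. So at some time $\tau_0\le T$ we have $c^*_lf(e_l)>M'$ for every $l$. At that time $u\ge M'-2Tr\ge M$ and $u\ge\|\theta\|^2/(4T)$. By the last condition in (8), Theorem 4 applies with $\gamma=1/(4T)$. ∎

## B Proof of Theorem 9

Put $r=\sigma^2h/(36(b+1))$ and take $\kappa$ from Lemma 5. Since $\kappa$ is polynomial in $h$, every small enough $h$ satisfies $r<\min\{1,\Delta\}$ and
$$e^{-\Delta/h}<(\sigma\kappa/10)^{b+2}.\tag{10}$$
We work on the event that the sample is $(r,\kappa,\sigma)$-clustered. Define
$$U(x)=c^*(x)f_\tau(x),\qquad A(x)=\frac1n\sum_i\alpha_iK(x,x_i)\ge|U(x)| .$$
We claim that
$$\dot U\ge\tfrac\sigma4\dot A\quad\text{on }X\tag{11}$$
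at all times. This gives $U\ge\frac\sigma4A>0$ for $\tau>0$, as required.

By continuity and compactness, it suffices to show the following: if (11) holds before time $\tau^*\ge0$, then it holds strictly at $\tau^*$. Under this hypothesis, $U\ge\frac\sigma4A$ on $[0,\tau^*]$.

*Weights are nearly constant on cells.* For $x',x''$ in one cell, the triangle inequality gives
$$|U(x')-U(x'')|\le(e^{r/h}-1)A(x')\le\frac{8r}{\sigma h}U(x').$$
Fix $x$, and put $\omega(x')=K(x,x')\phi(U(x'))$. By Lemma 7(2), the values of $\omega$ on a cell are within a factor $\exp\big(9(b+1)r/(\sigma h)\big)=e^{\sigma/4}$ of each other.

Since $\phi$ is even, $\dot A(x)=\frac1n\sum_i\omega(x_i)$ and $\dot U(x)=\frac1n\sum_ic^*(x)y_i\omega(x_i)$. Split $\dot A(x)=I_{\rm same}+I_{\rm other}$ according to whether $c^*(x_i)=c^*(x)$. Write $\Phi=\phi(\min_XU)$, which bounds every value of $\phi(U)$. Then
$$\dot U(x)\ge\tfrac\sigma2I_{\rm same}-I_{\rm other},\qquad I_{\rm same}\ge\tfrac\kappa2\phi(U(x)),\qquad I_{\rm other}\le e^{-\Delta/h}\Phi.\tag{12}$$
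The first bound is Lemma 3. The second uses only the cell containing $x$. The third uses the separation of the classes.

*Margins are comparable across $X$.* Before $\tau^*$, (11) and (12) give $\dot U\ge\frac{\sigma\kappa}8\phi(U)$. Hence the Lipschitz function $\min_XU$ has derivative at least $\frac{\sigma\kappa}8\Phi$ almost everywhere. Also $U\le A\le\int\Phi$. At time $\tau^*$ we therefore have $\min_XU\ge\frac{\sigma\kappa}8\max_XU$, and Lemma 7(2) gives
$$\phi(U(x))\ge(\sigma\kappa/8)^{b+1}\Phi .$$

Together with (10) and (12), this implies $I_{\rm other}<\frac\sigma5I_{\rm same}$. Consequently
$$\dot U-\tfrac\sigma4\dot A\ge\tfrac\sigma4I_{\rm same}-\tfrac54I_{\rm other}>0 .\qquad∎$$

## C Proof of Theorem 11

**Part 1.** Write $m_i=\langle\theta,z_i\rangle$, where $z_i$ is the feature vector multiplied by $y_i$. Some unit vector has inner product at least $\gamma>0$ with every $z_i$. Put
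$$\Sigma=\frac1n\sum_i\phi(m_i),\qquad s=\int_0^\tau\Sigma .$$
Since $\dot\theta=\frac1n\sum_i\phi(m_i)z_i$, we have $\gamma s-O(1)\le\|\theta\|\le O(1+s)$. Also $s\to\infty$, because otherwise $\theta$ would be bounded and $\Sigma$ bounded below.

Choose $m_0>0$ with $\xi(m_0)<\xi(0)/n$. If at some time every $m_i$ exceeds $m_0$, then $L<\xi(0)/n$ from then on, and the flow memorizes. Suppose instead that at every time some $m_i\le m_0$.

For large $s$ all margins lie in $[-c_3s,c_3s]$, for a constant $c_3$. For every $\delta>0$,
$$\frac{\sup_{m\ge\delta s}\phi(m)}{\inf_{-c_3s\le m\le m_0}\phi(m)}\longrightarrow0\qquad(s\to\infty).$$
For $t_2>1$ and $t_1>0$ this is Lemma 7(1). For $t_2=1$ and $t_1\ge1$, the denominator is bounded below and the numerator tends to zero.

Examples with margin at least $\delta s$ thus carry a vanishing share of $\Sigma$. It follows that
$$\frac12\frac{d\|\theta\|^2}{ds}=\sum_i\frac{\phi(m_i)}{n\Sigma}\,m_i\le\delta s+o(s).$$
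As $\delta$ is arbitrary, $\|\theta\|=o(s)$. This contradicts $\|\theta\|\ge\gamma s-O(1)$.

**Part 2.** Constants below may depend on the sample and the initial point. Here $\phi=p^{1-t_1}(1-p)$, with $p$ the logistic function. Hence
$$\tfrac14e^{-|m|}\le\phi(m)\le e^{-m},\qquad|(\log\phi)'|\le1 .$$

*Rates.* Since $|\dot m_i|\le\Sigma$, we have $|\dot\Sigma|\le\Sigma^2$. So $1/\Sigma$ is 1-Lipschitz, which gives $\int_\tau^\infty\Sigma^2\ge\Sigma(\tau)$.

The kernel matrix $\mathbf K$ is positive definite, so $\dot L\le-c_4\Sigma^2$ for some $c_4>0$. Writing $F=L-\lim L$, we obtain $\Sigma\le F/c_4\to0$. Thus every $|m_i|\to\infty$, and the signs $\varepsilon_i$ of $f_\tau(x_i)$ are eventually constant.

Each misclassified example has loss below its limit. Each other example has $\xi(m_i)\le e^{-m_i}\le4\phi(m_i)$. Hence $F\le4\Sigma$ and $\dot F\le-c_4F^2/16$. It follows that $F$ and $\Sigma$ are $O(1/\tau)$, and that
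$$\delta_i:=|m_i|-\log\tau\ge-O(1).$$

*A comparison function.* Sort the inputs. Put $\varrho_i=e^{-(x_{i+1}-x_i)/h}$ for $1\le i<n$, and $\varrho_0=\varrho_n=0$. The matrix $\mathbf K^{-1}$ is tridiagonal, with
$$(\mathbf K^{-1})_{ii}=1+\frac{\varrho_{i-1}^2}{1-\varrho_{i-1}^2}+\frac{\varrho_i^2}{1-\varrho_i^2},\qquad(\mathbf K^{-1})_{i,i+1}=-\frac{\varrho_i}{1-\varrho_i^2}.$$
Therefore
$$\beta_i:=\varepsilon_i(\mathbf K^{-1}\varepsilon)_i\ge1-\frac{\varrho_{i-1}}{1+\varrho_{i-1}}-\frac{\varrho_i}{1+\varrho_i}>0 .$$
The function $g=\sum_i\beta_i\varepsilon_iK(\cdot,x_i)$ satisfies $g(x_i)=\varepsilon_i$ for all $i$.

*The residual.* In the Hilbert space norm, for large $\tau$,
$$\frac12\frac d{d\tau}\|f_\tau-g\log\tau\|^2=\frac1n\sum_iy_i\varepsilon_i\,\phi(m_i)\,\delta_i-\frac1\tau\sum_i\beta_i\delta_i .$$
If $y_i=\varepsilon_i$, then $\phi(m_i)\delta_i\le e^{-\delta_i}\max\{\delta_i,0\}/\tau\le1/\tau$. If $y_i\ne\varepsilon_i$, then $-\phi(m_i)\delta_i\le O(1/\tau)$, because $\delta_i$ is bounded below and $\phi(m_i)=O(1/\tau)$. The last term is also at most $O(1/\tau)$, because $\beta_i>0$.

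Thus $\|f_\tau-g\log\tau\|^2=O(\log\tau)$, and $f_\tau/\log\tau\to g$. In $f_\tau-f_0$, the coefficient of $K(\cdot,x_i)$ has the sign of $y_i$. In $g$ it has the sign of $\varepsilon_i$. The functions $K(\cdot,x_i)$ are linearly independent, so $\varepsilon_i=y_i$ for every $i$. ∎
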